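\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PoR}{\mathrm{PoR}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf The Value of Cycles in Fortifying Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner divides a budget among the nodes of a network so that customers remain connected to a source after a disturbance. A node survives if its fortification level is at least the random severity that it experiences. Existing methods with guarantees mostly require the network to be a tree. We determine how much cycles can save when the severities are independent and have an increasing failure rate on average, as all log-concave densities do. With one customer node they save nothing: on every directed or undirected network, it is optimal to spend the whole budget on a single path. This gives a fully polynomial approximation scheme for the design problem, although evaluating a general design is \#P-hard. With many customer nodes on an undirected network of $n$ nodes, every plan can be replaced by a plan on a tree that costs $O(\log\log n)$ times as much and loses an arbitrarily small fixed fraction of the customers. This order is best possible. The worst-case factor is $\Theta(\log\log n)$ for exponential, gamma and logistic severities, $\Theta(\sqrt{\log\log n})$ for normal severities, and $\Theta(1)$ for uniform and triangular severities. For Cauchy severities, which lie outside the class, it is $n^{1-o(1)}$. We also obtain a polynomial-time bicriteria approximation algorithm for fortifying arbitrary undirected networks.
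\end{abstract}

\section{Introduction}\label{s:intro}

\emph{Hardening} and \emph{redundancy} are the two basic ways to keep a network in service. The first makes each component less likely to fail, and the second provides another route when one does. They compete for the same budget, because an alternative route helps only if its own components survive. The study of this trade-off goes back to \citet{moore1956}, and it has been analyzed in detail for series and parallel systems \citep{bier2005,levitin2008}. Much less is known for general networks, where even the probability that two nodes remain connected is \#P-hard to compute \citep{valiant1979}.

\citet{kesrit2025} proposed a model in which the trade-off can be posed precisely. Each node is fortified to a continuous level at linear cost, and it fails if a random severity exceeds that level. The objective is the expected number of customers who remain connected to the source. They study tree networks, prove $\mathcal{NP}$-hardness, develop solution methods, and name networks with cycles as a direction for future work. In their formulation all nodes experience the same realization of the severity. Cycles then enlarge the choice of trees but provide no redundancy, because the most strongly fortified route to a node survives whenever any route does. Redundancy becomes possible once the severity varies from node to node.

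We therefore give each node its own independent severity, allow an arbitrary network, and ask how much a planner loses by relying on a tree. We call a plan that relies on a tree \emph{radial}. One might expect a substantial loss. A meshed plan may have exponentially many routes to a customer, and it can succeed with high probability even though each route almost always fails. A radial plan must name its routes in advance. We show that the loss is nevertheless zero or very small whenever the severities have an increasing failure rate on average (IFRA).

\begin{enumerate}[(i)]
\item \textbf{One customer node.} For every plan on every network, some single path can be made at least as reliable at no greater cost (Theorem~\ref{t:path}). The nodes may have different costs and different distributions. No larger class of distributions than IFRA has this property (Proposition~\ref{p:converse}).
\item \textbf{Many customer nodes.} On undirected networks, radial plans match all plans up to any fixed loss in the fraction of customers served, at $O(\log\log n)$ times the cost (Theorem~\ref{t:upper}). The direct argument, which hardens the tree until no node is likely to fail, gives $O(\log n)$.
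\item \textbf{Tightness.} A matching lower bound holds (Theorem~\ref{t:lower}). For each standard light-tailed distribution $F$, the worst-case cost ratio has the order of the quantile $F^{-1}(1-1/\ln n)$. For heavy tails it can be almost linear in $n$ (Table~\ref{tab:por}).
\end{enumerate}

These results allow a planner to optimize over paths and trees, where reliabilities are simple products, while keeping a guarantee against every meshed plan. Corollaries~\ref{c:fptas} and~\ref{c:alg} give the resulting algorithms.

Section~\ref{s:lit} reviews earlier work, and Section~\ref{s:model} sets up the model. Section~\ref{s:single} treats one customer node and Section~\ref{s:general} the general case. Section~\ref{s:dist} evaluates the bounds for standard distributions, and Section~\ref{s:conc} concludes. All proofs are in Appendix~\ref{s:proofs}.

\section{Literature Review}\label{s:lit}

Our question lies between reliability theory (Section~\ref{s:lit1}) and the design of networks under random failures (Section~\ref{s:lit2}).

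\subsection{Protection and Redundancy}\label{s:lit1}

\citet{bier2005} and \citet{azaiez2007} allocate defensive resources in series systems, parallel systems and combinations of the two. \citet{levitin2008} compare protection with redundancy in a homogeneous parallel system. These studies model a strategic attacker and use the special structure of the system. The IFRA class is due to \citet{birnbaum1966}, who showed that it is closed under the formation of coherent systems; see also \citet{barlow1975}. For series--parallel networks, our single-path theorem can be deduced from their closure theorem by induction. That induction is unavailable as soon as the network contains a Wheatstone bridge, and we are not aware of an earlier result for general networks.

Another line of work fixes the failure probabilities and chooses the topology \citep{moore1956,brand2023,lombardi2026}. Redundancy is then the only way to buy reliability. In our setting it has to compete with hardening.

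\subsection{Stochastic Network Design}\label{s:lit2}

Pre-disaster investment on general networks has been approached through stochastic programming, sampling and local search \citep{peeta2010,sheldon2010,yucel2018}. These methods do not give worst-case guarantees in polynomial time. On trees, \citet{wu2014} give an approximation scheme for independent failures, and \citet{kesrit2025} treat continuous fortification against a shared severity. With discrete upgrades, maximizing reliability is $\mathcal{NP}$-hard already for one source and one target \citep{ke2019}. Our algorithm for many customers uses buy-at-bulk network design with node costs \citep{chekuri2010}, through a rounding theorem of \citet{gholami2026}. No other result of ours depends on that theorem.

Several of our tools have classical origins. The flow in Theorem~\ref{t:flow} is a traffic equilibrium in the sense of \citet{wardrop1952}, obtained from the potential of \citet{beckmann1956}. \citet{lyons1992} relates connection probabilities on trees to energies of flows. We view nodes as random intervals that must cover a segment, as in the covering problem solved by \citet{shepp1972}. Our tree construction combines greedy insertion, analyzed by packing balls at each scale \citep[cf.][]{imase1991}, with the shortcuts used for shallow-light trees \citep{khuller1995}. The lower bound stacks copies of a standard set-cover gap instance. \citet{kortsarz2011} prove a $\log\log n$ lower bound of a different, computational kind for deterministic budgeted trees with node costs.

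\section{Problem Definition and Model Properties}\label{s:model}

Section~\ref{s:form} states the problem. Section~\ref{s:prop} introduces the distributional assumption and an inequality on which both main results rest.

\subsection{Problem Formulation}\label{s:form}

Let $G=(N,A)$ be a network with $n$ nodes and source node $1$. Node $u$ has a unit fortification cost $c_u\ge0$ and a share $w_u\ge0$ of the customers, where $\sum_u w_u=1$. It experiences a severity $Y_u\ge 0$ with continuous distribution function $F_u$, so that $F_u(0)=0$. The severities are independent.

A \emph{plan} is a vector $x\in[0,\infty)^N$, and it costs $c(x)=\sum_u c_ux_u$. Node $u$ \emph{survives} if $Y_u\le x_u$. Node $v$ is \emph{served} if all nodes of some path from $1$ to $v$ survive, the endpoints included. Let $R_v(x)$ be the probability that $v$ is served. The fortification problem with budget $B$ is
\begin{align*}
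\text{Maximize}\quad & S(x)=\sum_{v\in N} w_vR_v(x)\\
\text{Subject to:}\quad & c(x)\le B,\qquad x\ge0 .
\end{align*}
We call $S(x)$ the \emph{service level}. Vulnerable links can be modeled by subdividing them. If severities lie in $[0,1]$, levels above $1$ can be reduced to $1$ without any loss.

A \emph{radial plan} $(T,z)$ consists of a subtree $T$ of $G$ rooted at the source and a plan $z$ that vanishes outside $T$. The empty tree is allowed. Service may use only the links of $T$. If $T[v]$ is the path in $T$ from $1$ to $v$, the service level is
\[
S(T,z)=\sum_{v\in T}w_v\prod_{u\in T[v]}F_u(z_u).
\]
For a vector $a$ and a set or path $X$ of nodes, we write $a(X)=\sum_{u\in X}a_u$. Table~\ref{tab:not} collects the notation.

\begin{table}[h]
\caption{Notation}\label{tab:not}
\centering
\begin{tabular}{|rl|}
\hline
$c_u,\ w_u$ & Unit cost and customer share of node $u$\\
$F_u$ & Distribution function of the severity at node $u$\\
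$H_u(y)$ & Cumulative hazard, $-\ln(1-F_u(y))\in[0,\infty]$\\
$g_u(h)$ & Least level $y\ge0$ with $H_u(y)\ge h$, that is, $F_u^{-1}(1-e^{-h})$\\
\hline
$x,\ (T,z)$ & A plan and a radial plan\\
$R_v,\ S$ & Probability that $v$ is served, and service level\\
\hline
\end{tabular}
\end{table}

\subsection{Model Properties}\label{s:prop}

The distribution $F_u$ is \emph{IFRA} if
\begin{equation}\label{e:ifra}
H_u(my)\ge mH_u(y)\qquad\text{for all } y\ge0,\ m\ge1 .
\end{equation}
Thus multiplying a level by $m$ reduces a failure probability $q$ to at most $q^m$. In terms of quantiles,
\begin{equation}\label{e:g}
g_u(mh)\le m\,g_u(h)\qquad\text{for all } h\ge0,\ m\ge1 .
\end{equation}
A log-concave density on $[0,\infty)$ has a convex cumulative hazard and is therefore IFRA \citep{bagnoli2005}. This covers the uniform, triangular, exponential and Erlang distributions, the gamma and Weibull distributions with shape at least one, and the normal and logistic distributions conditioned to be positive.

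The following lemma concerns a list of nodes that are examined in order until one survives. If the first survivor is the $i$th node, we advance by a distance $r_i$.

\begin{lemma}\label{l:key}
Let $0<r_1\le\dots\le r_k$, and let $\pi_1,\dots,\pi_k\ge0$ have sum at most $1$. If $(1-e^{-r_i})^{\pi_i}\le q_i\le1$ for every $i$, then
\[
\sum_{i=1}^k q_1\cdots q_{i-1}(1-q_i)\,e^{r_i}\le1 .
\]
\end{lemma}

\section{The Case of One Customer Node}\label{s:single}

In this section $G$ may be directed or undirected, and all customers are at one node $v$. We begin with an inequality that involves neither costs nor severity distributions.

\begin{theorem}\label{t:flow}
Let the nodes fail independently with probabilities $q_u$, and suppose that $v$ is served with probability $R>0$. There is a probability distribution on simple paths from $1$ to $v$ with the following property. If $\pi_u$ is the probability that the random path contains $u$, then every path $P$ in the support satisfies
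\[
\prod_{u\in P}\bigl(1-q_u^{1/\pi_u}\bigr)\ \ge\ R .
\]
\end{theorem}

The theorem shows how to concentrate a meshed plan on one path. Draw the random path and multiply the level of each of its nodes $u$ by $1/\pi_u$. Expected spending does not increase at any node. By \eqref{e:ifra}, every possible outcome is at least as reliable as the whole mesh.

\begin{theorem}\label{t:path}
Suppose that every $F_u$ is IFRA and that $v$ is reachable from the source in $G$. For every plan $x$ there are a path $P$ from $1$ to $v$ and a plan $z$ supported on $P$ such that
\[
c(z)\le c(x)\qquad\text{and}\qquad \prod_{u\in P}F_u(z_u)\ge R_v(x).
\]
\end{theorem}

The class of distributions in Theorem~\ref{t:path} cannot be enlarged.

\begin{prop}\label{p:converse}
Let $F$ be a continuous severity distribution that is not IFRA. There is a network with four nodes, one having distribution $F$ and the others exponential distributions, on which the conclusion of Theorem~\ref{t:path} fails.
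\end{prop}

Theorem~\ref{t:path} reduces reliability design to a constrained shortest path problem. In both of our algorithms we assume that quantiles of the $F_u$ can be evaluated.

\begin{corollary}\label{c:fptas}
Under the assumptions of Theorem~\ref{t:path}, let $r\in(0,1)$ and $\epsilon\in(0,1]$. In time polynomial in $n$ and $1/\epsilon$, one can find a path plan with reliability at least $r^{1+\epsilon}$ that costs no more than any plan $x$ with $R_v(x)\ge r$. In particular, its failure probability is at most $(1+\epsilon)(1-r)$.
\end{corollary}

\section{General Networks with Many Customer Nodes}\label{s:general}

From now on $G$ is undirected. Applying Theorem~\ref{t:path} to each customer node would spend the budget once per node, so the paths must be made to share their fortification. Section~\ref{s:upper} does this, Section~\ref{s:lower} shows that the resulting bound is tight, and Section~\ref{s:alg} derives an algorithm.

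\subsection{Upper Bound}\label{s:upper}

For $\Lambda\ge1$, define
\[
\sigma(\Lambda)=\max_{u\in N}\ \sup_{h\ge1}\ \frac{g_u(\Lambda h)}{g_u(h)} .
\]
This is the factor by which a level must grow in order to multiply a hazard of at least one by $\Lambda$. For IFRA distributions, \eqref{e:g} gives $\sigma(\Lambda)\le\Lambda$.

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ with the following property. Suppose that $n\ge16$ and that every $F_u$ is IFRA. Let $0<\eta\le\delta\le1/2$ and $\Lambda=\ln\ln n+\ln(1/\eta)$. For every plan $x$ there is a radial plan $(T,z)$ such that
\begin{enumerate}[(i)]
\item $w(T)\ge S(x)-\delta$;
\item $\sum_{u\in T[v]}\bigl(1-F_u(z_u)\bigr)\le\eta$ for every $v\in T$;
\item $c(z)\le C\delta^{-1}\sigma(\Lambda)\,c(x)$.
\end{enumerate}
In particular, for fixed $\eta=\delta$, we have $S(T,z)\ge S(x)-2\delta$ and $c(z)=O(\log\log n)\,c(x)$.
\end{theorem}

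The proof simulates one disturbance under $x$ and builds the tree inside the set of nodes that remain served. That set is inexpensive on average. Its long routes, however, need hazards as large as $\ln n$ to become reliable. We show that a long route is unlikely to have survived unless it is surrounded by many other surviving nodes. The money that $x$ spent on those nodes pays for hardening the route.

Two lemmas make this precise. Give each node a \emph{price} $\gamma_u>0$, which will represent its cost per unit of hazard. The price of a path $P$ is $\gamma(P)$, endpoints included. In a given graph, and for $\rho>0$, we use the following terms.
\begin{itemize}
\item A path is \emph{$\rho$-light} if each of its nodes has price at most $\rho$.
\item The \emph{ball} $\cB_\rho(a)$ is the set of nodes joined to $a$ by a $\rho$-light path of price at most $2\rho$.
\item A node $a$ is \emph{$\rho$-extended} if a $\rho$-light path joins it to a node $b$ such that every path between $a$ and $b$ has price at least $\rho$.
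\end{itemize}

The first lemma says that, after a disturbance, balls around extended nodes are heavy.

\begin{lemma}\label{l:thick}
Let the $\omega_u$ be independent Poisson variables with means $h_u\in(0,\infty)$, and call $u$ \emph{open} if $\omega_u\ge1$. Fix a node $a$ and numbers $\rho>0$ and $D\ge1$, and put
\[
t_u(\rho)=\max\Bigl\{1,\ \ln\frac{\rho}{2D\gamma_u}\Bigr\}.
\]
With probability at least $1-2e^{-D/4}$, the following holds in the subgraph induced by the open nodes: if $a$ is open and $\rho$-extended, then
\begin{equation}\label{e:thick}
\sum_{u\in\cB_\rho(a)}\frac{\omega_u\gamma_u}{t_u(\rho)}\ \ge\ \frac{\rho}{8}.
\end{equation}
\end{lemma}

The second lemma is deterministic. It bounds the cost of hardening a spanning tree by the number of disjoint balls at each scale.

\begin{lemma}\label{l:tree}
Let $\rho_0>0$ and $\rho_j=2^j\rho_0$ for $1\le j\le J$. Let $\cC$ be a connected graph containing the source, with $\gamma_u>\rho_0$ for all $u\in\cC$ and $\gamma(\cC)\le\rho_J$. Let $\nu_j$ be the largest number of pairwise disjoint balls $\cB_{\rho_j}(a)$ with $\rho_j$-extended centers. There are a spanning tree $T$ of $\cC$ and integers $k_u\ge0$ such that
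\[
\sum_{u\in T[v]}2^{-k_u}\le5J^2\quad\text{for all } v\in\cC,
\qquad\text{and}\qquad
\sum_{u\in\cC}\gamma_uk_u\le50\,\gamma(\cC)+13\sum_{j=1}^J\rho_j\nu_j .
\]
\end{lemma}

When the lemmas are combined, node $u$ is charged in proportion to $1/t_u(\rho_j)$ at scale $j$. There are $O(\log n)$ scales, and the charges form a harmonic series with sum $O(\log\log n)$.

\subsection{Lower Bound}\label{s:lower}

The factor $\log\log n$ is necessary even when all nodes have the same distribution.

\begin{theorem}\label{t:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $F$ be IFRA, with $g(h)=F^{-1}(1-e^{-h})$. For all sufficiently large $n$ there are an undirected network with at most $n$ nodes, all having distribution $F$, and a plan $x$ of positive cost with $S(x)\ge0.9$, such that every radial plan with $S(T,z)\ge0.1$ satisfies
\[
c(z)\ \ge\ \kappa\,\frac{g(\ln\ln n)}{g(1)}\,c(x).
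\]
\end{theorem}

In the construction, each junction feeds its children through a common pool of gates, and each child is adjacent to half of the pool. A radial plan needs many gates merely to reach most of the children, and it must then harden each of them. A meshed plan needs a similar number of gates, but those gates also back one another up.

\subsection{Solution Method}\label{s:alg}

By Theorem~\ref{t:upper}, it suffices to search for trees on which the failure probabilities along each path have a small sum. This constraint is linear in a network that has one copy of each node for each hazard level. Rounding the resulting linear program gives the following guarantee.

\begin{corollary}\label{c:alg}
Suppose that $n\ge16$ and that every $F_u$ is IFRA. Given $\delta\in(0,1/2]$ and an attainable service level $s$, one can find in polynomial time a radial plan with $S(T,z)\ge s-3\delta$ such that
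\[
c(z)=O\bigl(\delta^{-2}\,\sigma(\ln\ln n+\ln(1/\delta))\,\log n\bigr)\,c(x)
\]
for every plan $x$ with $S(x)\ge s$. For fixed $\delta$ the factor is $O(\log n\log\log n)$.
\end{corollary}

\section{Results for Standard Severity Distributions}\label{s:dist}

Fix a distribution $F$ and a tolerance $\delta\in(0,1/2]$, and consider undirected networks with at most $n$ nodes in which all nodes have distribution $F$. The \emph{price of radiality} $\PoR_F(n)$ is the infimum of the factors $K$ such that, on every such network and for every plan $x$, some radial plan has $c(z)\le Kc(x)$ and $S(T,z)\ge S(x)-\delta$. Implied constants in this section may depend on $F$ and $\delta$.

\begin{corollary}\label{c:por}
If $F$ is IFRA and $g(h)=\Theta(h^{\alpha})$ on $h\ge1$ for some $\alpha\in[0,1]$, then
\[
\PoR_F(n)=\Theta\bigl((\log\log n)^{\alpha}\bigr)=\Theta\bigl(F^{-1}(1-1/\ln n)\bigr).
\]
\end{corollary}

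For heavy tails the relevant quantile is near $1-1/n$ rather than $1-1/\ln n$.

\begin{prop}\label{p:heavy}
If $F$ has a bounded density, then
\[
\PoR_F(n)=\Omega\Bigl(\frac{1}{\log n}\,F^{-1}\Bigl(1-\frac{10\ln n}{n}\Bigr)\Bigr)
\qquad\text{and}\qquad
\PoR_F(n)=O\Bigl(F^{-1}\Bigl(1-\frac{\delta}{2n}\Bigr)\Bigr).
\]
The lower bound holds with one customer node.
\end{prop}

Table~\ref{tab:por} applies these results to distributions that \citet{kesrit2025} name as severity models. Distributions on the whole line are conditioned to be positive. The normal and log-normal distribution functions are both S-shaped, yet they lead to very different answers. An S-shape therefore does not decide whether cycles are worth paying for; the tail has to be taken into account.

\begin{table}[h]
\caption{Price of radiality for standard severity distributions}\label{tab:por}
\centering
\renewcommand{\arraystretch}{1.25}
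\begin{tabular}{|l|c|c|}
\hline
Distribution & $g(h)$ for large $h$ & $\PoR_F(n)$\\
\hline
Uniform, triangular, beta (parameters $\ge1$) & $\Theta(1)$ & $\Theta(1)$\\
Normal & $\Theta(\sqrt h)$ & $\Theta(\sqrt{\log\log n})$\\
Weibull (shape $\beta\ge1$) & $\Theta(h^{1/\beta})$ & $\Theta((\log\log n)^{1/\beta})$\\
Exponential, Erlang, gamma (shape $\ge1$), logistic & $\Theta(h)$ & $\Theta(\log\log n)$\\
\hline
Log-normal & $e^{\Theta(\sqrt h)}$ & $e^{\Theta(\sqrt{\log n})}$\\
Cauchy & $\Theta(e^h)$ & $n^{1-o(1)}$\\
\hline
\end{tabular}
\end{table}

The upper bound also allows a shared component of severity. Suppose that node $u$ experiences $Y\cdot Y_u$, where the event intensity $Y>0$ is independent of the IFRA variables $Y_u$. Choose $0<y_-\le y_+$ with $\PP(Y<y_-)\le\delta$ and $\PP(Y>y_+)\le\delta$. Apply Theorem~\ref{t:upper} to $x/y_-$ and multiply the resulting levels by $y_+$. This loses a further $2\delta$ in service level and a factor $y_+/y_-$ in cost, neither of which depends on the network.

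\section{Conclusion}\label{s:conc}

We have determined the value of cycles when fortification is continuous and severities are independent and IFRA. For one customer node, hardening one path is optimal on every network. For many customer nodes on an undirected network, a well-chosen tree is within a cost factor $O(\log\log n)$ of every meshed plan, up to a small loss in service, and this order is attained. Tree models are therefore close to optimal for planning against light-tailed hazards, provided that the planner may choose the tree. Against heavy-tailed hazards they can be far from optimal.

The model assumes that a node receiving no investment fails. If unfortified nodes may survive, some redundancy is free and the comparison changes. Within the model, three questions remain open. The first is whether Theorem~\ref{t:upper} extends to directed networks. The second is whether the factor becomes constant when only links can fail. The third is whether the additional factor $\log n$ in Corollary~\ref{c:alg} can be removed.

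\newpage
\appendix
\section{Appendix}

\subsection{Proofs}\label{s:proofs}

\subsubsection{Lemma~\ref{l:key}}
\begin{proof}
Put $Q_i=1-e^{-r_i}$, so that $0<Q_1\le\dots\le Q_k<1$. By decreasing the $\pi_i$ we may assume that $q_i=Q_i^{\pi_i}$. For $s\in[0,1]$ let
\[
\phi(Q,s)=\frac{1-Q^s}{1-Q}.
\]
This is the slope of the chord of the concave function $y\mapsto y^s$ over $[Q,1]$. Hence it is nonincreasing in $Q$, and it is at most $1$.

Let $s_i=\pi_i+\dots+\pi_k$ and $V_i=\sum_{l\ge i}q_i\cdots q_{l-1}(1-q_l)e^{r_l}$. We show by downward induction that $V_i\le\phi(Q_i,s_i)$. For $i=k$ this is an equality. For $i<k$ we have $V_{i+1}\le\phi(Q_{i+1},s_{i+1})\le\phi(Q_i,s_{i+1})$, and so
\[
V_i=\frac{1-Q_i^{\pi_i}}{1-Q_i}+Q_i^{\pi_i}V_{i+1}
\le\frac{1-Q_i^{\pi_i}+Q_i^{\pi_i}\bigl(1-Q_i^{s_{i+1}}\bigr)}{1-Q_i}=\phi(Q_i,s_i).
\]
Thus $V_1\le1$.
\end{proof}

\subsubsection{Theorem~\ref{t:flow}}
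\begin{proof}
Delete the nodes with $q_u=1$, and then the nodes that cannot be reached from the source. Since $R>0$, node $v$ remains.

\emph{The distribution.} Define $\lambda_u(\pi)=-\ln(1-q_u^{1/\pi})$ for $\pi>0$ and $\lambda_u(0)=0$. This function is finite, nonnegative and continuous. Choose a distribution on simple paths from $1$ to $v$ that minimizes
\[
\sum_u\int_0^{\pi_u}\lambda_u(\pi)\,d\pi ,
\]
and give node $u$ the length $\ell_u=\lambda_u(\pi_u)$. The derivative of the objective with respect to the probability of a path $P$ is $\ell(P)$. Therefore every path in the support is a shortest path from $1$ to $v$. Let $\Delta$ be their common length. The product in the theorem equals $e^{-\Delta}$, so we must show that $R\le e^{-\Delta}$. Note that
\begin{equation}\label{e:q}
q_u=(1-e^{-\ell_u})^{\pi_u}\qquad\text{whenever }\ell_u>0 .
\end{equation}

\emph{Cuts.} Let $b_u$ be the length of a shortest path from $1$ to $u$, endpoints included, and let $a_u=b_u-\ell_u$. Then $a_1=0$, and for $u\ne1$ the number $a_u$ is the minimum of $b_{u'}$ over the in-neighbors $u'$ of $u$. Along a path in the support, the intervals $(a_u,b_u]$ partition $(0,\Delta]$. For $y\in(0,\Delta]$, such a path therefore contains exactly one node of
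\[
U_y=\{u: a_u<y\le b_u\},
\]
and hence $\pi(U_y)=1$.

For $y>0$, let $E_y$ be the event that some node $u$ with $b_u\ge y$ is served. Let $E_0$ be the sure event. Suppose that $E_y$ occurs with $y>0$. Take a surviving path that witnesses it, and stop at its first node with $b_u\ge y$. All nodes of the shortened path have $a_u<y$, and the last one lies in $U_y$. This has two consequences: $E_y$ is determined by the nodes with $a_u<y$, and $E_y$ requires some node of $U_y$ to survive.

\emph{Induction.} We prove that $\PP(E_y)\le e^{-y}$ for all $y$ in the finite set $\{0\}\cup\{b_u:b_u\le\Delta\}$, in increasing order. The case $y=0$ is trivial. For $y>0$, list $U_y$ as $u_1,\dots,u_k$ with $a_{u_1}\ge\dots\ge a_{u_k}$, and put $r_i=y-a_{u_i}$. Then $0<r_1\le\dots\le r_k$ and $r_i\le\ell_{u_i}$. By \eqref{e:q}, $q_{u_i}\ge(1-e^{-r_i})^{\pi_{u_i}}$.

Split $E_y$ according to the first survivor $u_i$ in this list. We have $E_y\subseteq E_{a_{u_i}}$. The latter event is independent of the states of $u_1,\dots,u_i$, because these nodes have $a_u\ge a_{u_i}$. The induction hypothesis applies to $a_{u_i}<y$, and Lemma~\ref{l:key} gives
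\[
\PP(E_y)\le\sum_{i=1}^k q_{u_1}\cdots q_{u_{i-1}}(1-q_{u_i})\,e^{-(y-r_i)}\le e^{-y}.
\]
Since $b_v=\Delta$, we conclude that $R\le\PP(E_\Delta)\le e^{-\Delta}$.
\end{proof}

\subsubsection{Theorem~\ref{t:path}}
\begin{proof}
If $R_v(x)=0$, take any path and $z=0$. Otherwise apply Theorem~\ref{t:flow} with $q_u=1-F_u(x_u)$. For a path $P$ in the support, let $z^P_u=x_u/\pi_u$ for $u\in P$ and $z^P_u=0$ otherwise. Since $\pi_u\le1$, inequality \eqref{e:ifra} gives $1-F_u(z^P_u)\le q_u^{1/\pi_u}$ on $P$. Every such path therefore has reliability at least $R_v(x)$. The expected cost of $z^P$ is $\sum_{u:\pi_u>0}c_ux_u\le c(x)$, so one of these paths costs at most $c(x)$.
\end{proof}

\subsubsection{Proposition~\ref{p:converse}}
\begin{proof}
Let $H$ be the cumulative hazard of $F$. There are $0<y<B$ with $H(y)/y>H(B)/B$. The number $\theta=H(B)/B$ is then finite and positive. Place two nodes of unit cost in parallel between the source and the customer node, both of which have cost zero. Give one parallel node the distribution $F$ and the other the exponential distribution of rate $\theta$.

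A path plan of cost at most $B$ has reliability at most $1-e^{-\theta B}$. With levels $y$ and $B-y$, at least one of the parallel nodes survives with probability
\[
1-e^{-H(y)-\theta(B-y)}>1-e^{-\theta B}.
\]
The strict inequality persists for the whole network if the two free nodes receive sufficiently high levels.
\end{proof}

\subsubsection{Corollary~\ref{c:fptas}}
\begin{proof}
Let $K=\lceil n/\epsilon\rceil$. For an integer $t\ge1$, assigning $t$ units to node $u$ means giving it the level $F_u^{-1}(r^{t/K})$. Find the cheapest walk from $1$ to $v$, with units assigned to each visit, that uses at most $K+n$ units. Dynamic programming over pairs consisting of a node and a number of units does this in polynomial time. Deleting cycles gives a path of no greater cost whose reliability is at least $r^{(K+n)/K}\ge r^{1+\epsilon}$.

Now let $R_v(x)\ge r$, and take $P$ and $z$ from Theorem~\ref{t:path}. Write $F_u(z_u)=r^{s_u/K}$ for $u\in P$, so that $s(P)\le K$. Assigning $\lfloor s_u\rfloor+1$ units to $u$ uses at most $K+n$ units and raises no level. The path found therefore costs at most $c(x)$. The last claim is Bernoulli's inequality.
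\end{proof}

\subsubsection{Lemma~\ref{l:thick}}
\begin{proof}
Delete all nodes of price greater than $\rho$. Put $\ell_u=2D\gamma_u/\rho\le2D$ and $t_u=t_u(\rho)=\max\{1,\ln(1/\ell_u)\}$. Call $u$ \emph{fine} if $\ell_u\le1/e$, and \emph{coarse} otherwise. Condition on the values $\omega_u$ of all coarse nodes, and delete those that are not open. If $a$ has been deleted there is nothing to prove. Give each remaining coarse node the \emph{load} $\pi_u=2$, and each fine node the load $\pi_u=h_u/t_u$. A fine node then fails to be open with probability
\begin{equation}\label{e:fine}
e^{-h_u}=\ell_u^{\pi_u}\ge(1-e^{-r})^{\pi_u}\qquad\text{for all } 0<r\le\ell_u .
\end{equation}

\emph{The exploration.} Launch node $a$ at time $0$. A node $u$ launched at time $s$ is \emph{pending} during $[s,s+\ell_u)$, and $\omega_u$ is revealed at time $s+\ell_u$. If $u$ is open, its neighbors that have not yet been launched are launched at that moment. Simultaneous revelations are processed one at a time in a fixed order. Every node joined to $a$ by an open $\rho$-light path is eventually revealed. The time at which an open node is revealed is the $\ell$-length of some such path.

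Let $\Pi(s)$ be the total load of the nodes pending at time $s$. Let $\tau(s)$ be the Lebesgue measure of $\{s'\in[0,s):\Pi(s')\le1\}$.

\emph{Step 1: the exploration is unlikely to continue for long at low load.} Let $\theta_m$ be the time at which the $m$th open node is revealed, with $\theta_0=0$. Put $X_m=e^{\tau(\theta_m)}$, and $X_m=0$ if fewer than $m$ open nodes are ever revealed. We claim that $(X_m)$ is a supermartingale.

Condition on the history up to the $m$th open node and the launches that it causes. Let $u_1,\dots,u_k$ be the launched but unrevealed nodes in their scheduled order, with revelation times $\theta_m\le y_1\le\dots\le y_k$. Nothing more is launched until one of them is found to be open. Until then $\Pi$ agrees with the nonincreasing, right-continuous function
\[
\Pi^*(s)=\sum_{i:\,y_i>s}\pi_{u_i}.
\]
Let $s^*$ be the least $s\ge\theta_m$ with $\Pi^*(s)\le1$. If $u_i$ is the first open node in the list, then $X_{m+1}=X_m\exp(\max\{0,y_i-s^*\})$. If none is open, then $X_{m+1}=0$.

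If some node with $y_i\le s^*$ is open, then $X_{m+1}=X_m$. Suppose that none is. The nodes with $y_i>s^*$ have total load at most $1$, so they are fine, and their states are independent of the history. They were launched no later than $s^*$, so $r_i=y_i-s^*\le\ell_{u_i}$. By \eqref{e:fine} and Lemma~\ref{l:key}, the conditional expectation of $X_{m+1}$ is at most $X_m$. This proves the claim.

Since $X_0=1$, the maximal inequality for nonnegative supermartingales shows that, with probability at least $1-e^{-D}$,
\begin{equation}\label{e:step1}
\tau(\theta_m)<D\qquad\text{for every $m$ for which $\theta_m$ is defined.}
\end{equation}

\emph{Step 2: the counts are not much smaller than their means.} Let $U$ be the set of nodes launched before time $2D$, and let $U_f$ and $U_c$ be its fine and coarse parts. Put $\beta_u=\ell_u/t_u$. For a fine node we have $\beta_u\le1$, so $e^{-\beta_u}\le1-\beta_u/2$ and
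\[
\E\,e^{\beta_u(h_u/2-\omega_u)}=\exp\bigl(h_u(\beta_u/2+e^{-\beta_u}-1)\bigr)\le1 .
\]
Just before a fine node $u$ is revealed, it is known whether $u\in U$, and $\omega_u$ is independent of the history. Multiplying over the revelations shows that $\exp\bigl(\sum_{u\in U_f}\beta_u(h_u/2-\omega_u)\bigr)$ has expectation at most $1$. With probability at least $1-e^{-D/4}$, therefore,
\begin{equation}\label{e:step2}
\sum_{u\in U_f}\beta_u\omega_u\ \ge\ \frac12\sum_{u\in U_f}\beta_uh_u-\frac D4 .
\end{equation}

\emph{Step 3: conclusion.} Suppose that \eqref{e:step1} and \eqref{e:step2} hold and that $a$ is open and $\rho$-extended. Some open node is then revealed at a time of at least $2D$, so $\tau(2D)<D$. Thus $\Pi(s)>1$ on a subset of $[0,2D)$ of measure greater than $D$. At each such time, the sum of $\min\{1,\pi_u\}$ over the pending nodes is at least $1$. Integrating gives
\[
D<\sum_{u\in U}\min\{1,\pi_u\}\,\ell_u\le\sum_{u\in U_c}\beta_u+\sum_{u\in U_f}\beta_uh_u .
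\]
Nodes of $U_c$ have $\omega_u\ge1$. Together with \eqref{e:step2}, this yields $\sum_{u\in U}\beta_u\omega_u\ge D/4$. An open node of $U$ is revealed before time $4D$, so it belongs to $\cB_\rho(a)$. Multiplying by $\rho/(2D)$ gives \eqref{e:thick}.
\end{proof}

\subsubsection{Lemma~\ref{l:tree}}
\begin{proof}
\emph{Branches.} Grow a tree, starting from the source alone. The \emph{distance} of an outside node is the least price of a path from it to the current tree, not counting the final node, which lies in the tree. Repeatedly choose an outside node of greatest distance and add a path attaining that distance. The new nodes form a \emph{branch}, the chosen node is its \emph{tip}, and the final node is its \emph{attachment}.

The branches partition $\cC\setminus\{1\}$. Their prices are nonincreasing, because distances can only decrease. Every subpath of a branch is a cheapest path in $\cC$ between its ends, since a cheaper one would reduce the distance of the tip.

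Say that a node or a branch has \emph{class} $j$ if its price lies in $(\rho_{j-1},\rho_j]$. All classes lie in $\{1,\dots,J\}$. For a node $u$ of class $i$ on a branch of class $j$, put $k'_u=j-i\ge0$. Put $k'_1=0$.

\emph{Shortcuts.} Let $T_j$ consist of the source and all branches of class greater than $j$. Suppose that some branch has class $j$. When the first such branch was added, the current tree was $T_j$, so every outside node is within distance $\rho_j$ of $T_j$.

Give a branch of class $j$ generation $1$ if its attachment lies in $T_j$. Otherwise its attachment lies on an earlier branch of class $j$, and its generation is one more than the generation of that branch. Choose the residue modulo $J$ that occurs least often among these generations, and \emph{mark} the branches with that residue. For each marked branch, choose a \emph{shortcut}: a path from its tip to $T_j$ whose price, without the final node, is at most $\rho_j$. The final node is not regarded as part of the shortcut.

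At most a fraction $1/J$ of the branches of class $j$ are marked, and each branch of class $j$ has price greater than $\rho_j/2$. Over all classes, the shortcuts therefore have total price at most $2\gamma(\cC)/J$. Set $k_u=J$ if $u$ lies on a shortcut, and $k_u=k'_u$ otherwise. Then $k_u\ge k'_u$, and
\begin{equation}\label{e:k}
\sum_u\gamma_uk_u\le2\gamma(\cC)+\sum_u\gamma_uk'_u .
\end{equation}

\emph{The path bound.} From a node on a branch of class $j$, walk toward the source until reaching either $T_j$ or a marked branch of class $j$. In the latter case, walk along that branch to its tip and take its shortcut. The walk uses at most $J$ branches and one shortcut, so its price before it ends in $T_j$ is at most $(J+1)\rho_j$. A node $u$ of class $i$ on this part of the walk has $k_u\ge j-i$, and hence
\[
2^{-k_u}\le\rho_i/\rho_j\le2\gamma_u/\rho_j .
\]
These nodes contribute at most $2(J+1)$ to the sum of the $2^{-k_u}$. The walk ends at the source or on a branch of higher class, where we repeat the procedure. Every node is thus joined to the source by a walk on which the sum is at most $2J(J+1)+1\le5J^2$. Let $T$ be a shortest-path tree of $\cC$ for the node lengths $2^{-k_u}$. This proves the first inequality.

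\emph{The price bound.} For a node $u$ on a branch $P$, the integer $k'_u$ counts the indices $j$ with $\gamma_u\le\rho_j<\gamma(P)$. Hence $\sum_u\gamma_uk'_u=\sum_{j=1}^JA_j$, where $A_j$ is the total price of the nodes of price at most $\rho_j$ that lie on branches of price greater than $\rho_j$.

Fix $j$ and write $\rho=\rho_j$. From each branch of price greater than $\rho$, delete the nodes of price greater than $\rho$. What remains is a collection of $\rho$-light paths with total price $A_j$. Their number is at most
\[
m_j=|\{u\in\cC:\gamma_u>\rho\}|+|\{\text{branches }P:\gamma(P)>\rho\}| .
\]
Cut each of these paths into consecutive \emph{blocks} with price in $[12\rho,13\rho)$ and a remainder of price less than $12\rho$. The \emph{center} of a block is its first node at which the cumulative price reaches $6\rho$. The parts of the block strictly before and strictly after the center each have price at least $5\rho$. Since subpaths of branches are cheapest paths, every center is $\rho$-extended.

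We claim that the balls $\cB_\rho$ around distinct centers are disjoint. Otherwise two centers $a$ and $a'$ are joined by a path of price at most $4\rho$. They cannot lie on the same branch, because the subpath between them is cheapest and has price at least $10\rho$. So suppose that $a$ lies on the later branch. Then $a'$ was already in the tree when that branch was chosen. The part of the branch from $a$ to its attachment has price at least $5\rho$. Replacing it by the path to $a'$ would reduce the distance of the tip, a contradiction.

There are thus at most $\nu_j$ blocks, and $A_j\le13\rho_j\nu_j+12\rho_jm_j$. For any $y>0$, the scales smaller than $y$ sum to less than $2y$. Hence $\sum_j\rho_jm_j\le4\gamma(\cC)$. Substituting into \eqref{e:k} proves the second inequality.
\end{proof}

\subsubsection{Theorem~\ref{t:upper}}
\begin{proof}
If $S(x)\le\delta$, take the empty tree. If $c(x)=0$, every node that can survive has cost zero. In that case take a spanning tree of the source's component among those nodes, with sufficiently high levels. Assume from now on that $S(x)>\delta$ and $c(x)>0$.

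\emph{Hazards and prices.} Put
\[
\epsilon=\delta/3,\qquad L=\ln(n/\epsilon),\qquad h_u=\min\{H_u(x_u),L\},\qquad \bar h_u=\max\{1,h_u\},
\]
and delete the nodes with $h_u=0$. Let $M=\sigma(\Lambda)c(x)/\Lambda$, and define
\[
\gamma_u=\frac{c_u\,g_u(\Lambda\bar h_u)}{\Lambda\bar h_u}+\frac{M}{nL}.
\]
By the definition of $\sigma$ and by \eqref{e:g},
\[
g_u(\Lambda\bar h_u)\frac{h_u}{\bar h_u}\le\sigma(\Lambda)\,g_u(\bar h_u)\frac{h_u}{\bar h_u}\le\sigma(\Lambda)\,g_u(h_u)\le\sigma(\Lambda)\,x_u .
\]
Since also $h_u\le L$, it follows that $\sum_u\gamma_uh_u\le2M$. Moreover,
\begin{equation}\label{e:cost}
c_u\,g_u(\zeta)\le\gamma_u(\Lambda\bar h_u+\zeta)\qquad\text{for all }\zeta\ge0 .
\end{equation}
For $\zeta\le\Lambda\bar h_u$ this follows from monotonicity of $g_u$, and for larger $\zeta$ it follows from \eqref{e:g}.

\emph{Choosing an outcome.} Let the $\omega_u$ be independent Poisson variables with means $h_u$. Let $\cC$ be the component of the source among the open nodes, taken to be empty if the source is not open. Node $u$ is open with probability $1-e^{-h_u}\ge F_u(x_u)-\epsilon/n$. Coupling the nodes one by one gives $\E\,w(\cC)\ge S(x)-\epsilon$. Define
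\[
\Xi=\sum_{u\text{ open}}\gamma_u(\omega_u+\bar h_u).
\]
Since $(1-e^{-h_u})\bar h_u\le h_u$, we have $\E\,\Xi\le4M$. Hence $\Xi\le4M/\epsilon$ with probability at least $1-\epsilon$. Set
\[
\rho_j=\frac{2^jM}{2nL},\qquad J=\lceil\log_2(8nL/\epsilon)\rceil,\qquad D=4\ln(2nJ/\epsilon).
\]
Both $J$ and $D$ are $O(L)$. Because $\eta\le\delta$, both $\ln J$ and $\ln D$ are $O(\Lambda)$.

By a union bound, the conclusion of Lemma~\ref{l:thick} holds for all nodes $a$ and all scales $\rho_1,\dots,\rho_J$ with probability at least $1-\epsilon$. Since $w(\cC)\le1$, there is an outcome in which all of these conclusions hold, $\Xi\le4M/\epsilon$, and $w(\cC)\ge S(x)-3\epsilon>0$. Fix such an outcome.

\emph{The tree.} We have $\gamma_u>\rho_0$ and $\gamma(\cC)\le\Xi\le\rho_J$. Let $T$ and the $k_u$ be given by Lemma~\ref{l:tree}. Since $T$ spans $\cC$, statement (i) holds. Summing \eqref{e:thick} over disjoint balls gives
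\[
\rho_j\nu_j\le8\sum_{u\in\cC:\ \gamma_u\le\rho_j}\frac{\omega_u\gamma_u}{t_u(\rho_j)} .
\]
For a fixed node $u$, number the scales $\rho_j\ge\gamma_u$ in increasing order by $i=0,1,\dots$. The $i$th of them is at least $2^i\gamma_u$. Therefore
\[
\sum_{j\le J:\ \rho_j\ge\gamma_u}\frac1{t_u(\rho_j)}\le\sum_{i=0}^{J}\frac{1}{\max\{1,\ i\ln2-\ln(2D)\}}=O(\ln D+\ln J)=O(\Lambda).
\]
It follows that $\sum_{u\in\cC}\gamma_uk_u=O(\Lambda)\,\Xi$.

\emph{The levels.} For $u\in T$, put $\zeta_u=k_u\ln2+\ln(5J^2/\eta)$ and $z_u=g_u(\zeta_u)$. Node $u$ then fails with probability at most $2^{-k_u}\eta/(5J^2)$, which gives (ii). Finally, $\ln(5J^2/\eta)=O(\Lambda)$, so \eqref{e:cost} gives
\[
c(z)\le\sum_{u\in\cC}\gamma_u(\Lambda\bar h_u+\zeta_u)=O(\Lambda)\,\Xi=O(\Lambda M/\delta)=O\bigl(\delta^{-1}\sigma(\Lambda)\,c(x)\bigr).
\]
All implied constants are absolute, which proves (iii).
\end{proof}

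\subsubsection{Theorem~\ref{t:lower}}
\begin{proof}
\emph{The network.} For an integer $k\ge8$, let $d=2^{4k-5}$ and $b=\binom{8k}{4k}$. The network has \emph{junctions} at depths $0,\dots,d$, and the source is the only junction at depth $0$. A junction at depth $j<d$ is adjacent to $8k$ \emph{gates} of its own, each with unit cost $b^{-j}$. It has one child junction for each set of $4k$ of these gates, and that child is adjacent to the gates in its set. There are no other links. Junctions have cost zero, and the customers are spread evenly over the $b^d$ junctions at depth $d$.

The number of nodes lies between $2^d$ and $2^{9kd}$. The largest $k$ for which there are at most $n$ nodes therefore satisfies $k=\Theta(\ln\ln n)$.

\emph{A meshed plan.} Give every gate the median level $g(\ln2)$. Give the junctions levels so high that all of them survive with probability at least $0.99$. There are $b^j$ junctions at depth $j$, so $c(x)=8kd\,g(\ln2)$. If all junctions survive, a customer loses service only if all $4k$ gates fail at one of $d$ steps. Hence $S(x)\ge0.99-d\,2^{-4k}>0.9$.

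\emph{Radial plans.} Let $(T,z)$ be radial. Call a gate \emph{strong} if its level is at least $g(k\ln2)$. Any other gate fails with probability at least $2^{-k}$. Call a junction strong if at least $k$ of its own gates are strong.

Choose a customer junction uniformly at random by descending from the source through random children. Let $Z$ be the number of strong junctions among its $d$ ancestors. A given junction at depth $j$ is an ancestor with probability $b^{-j}$, so
\begin{equation}\label{e:Z}
c(z)\ge k\,g(k\ln2)\,\E Z .
\end{equation}

Let $p_j$ be the largest survival probability among the $4k$ gates in the set chosen at depth $j$. Every path from the source to the customer contains a gate from each of these $d$ disjoint sets. The customer is thus served along $T$ with probability at most $\prod_{j<d}p_j$.

If the ancestor at depth $j$ has $s<k$ strong gates, the random set avoids all of them with probability
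\[
\prod_{i=0}^{s-1}\frac{4k-i}{8k-i}\ge(3/8)^k\ge2^{-2k}.
\]
In that case the conditional expectation of $p_j$ is at most $\theta=1-2^{-3k}$. Conditioning on one depth at a time gives $\E\bigl[\theta^{-(d-Z)}\prod_jp_j\bigr]\le1$. Therefore
\[
S(T,z)\le\E\prod_{j<d}p_j\le\PP(Z>d/2)+\theta^{d/2}\le\frac{2\,\E Z}{d}+\exp(-2^{k-6}).
\]
The last term is less than $0.05$. If $S(T,z)\ge0.1$, then $\E Z\ge d/40$, and \eqref{e:Z} gives
\[
\frac{c(z)}{c(x)}\ge\frac{g(k\ln2)}{320\,g(\ln2)} .
\]
By \eqref{e:g} and monotonicity, $g(k\ln2)$ is at least an absolute constant times $g(\ln\ln n)$. Since $g(\ln2)\le g(1)$, the theorem follows.
\end{proof}

\subsubsection{Corollary~\ref{c:alg}}

We use the following result \citep[Theorem~1.2]{gholami2026}. Consider an undirected graph whose nodes $a$ have nonnegative rational prices $p_a$ and lengths $\ell_a$, together with at most $n$ pairs of terminals. Suppose that we are given rational values $y_a\in[0,1]$ and, for each pair $i$, a rational unit path flow that sends at most $y_a$ through each node $a$ and has mean length $D_i$. Then one can find in polynomial time a path for each pair, of length at most $\alpha D_i$, such that the union of the paths has price at most $\alpha\sum_ap_ay_a$. Here $1\le\alpha=O(\log n)$.

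\begin{proof}
Let $\eta=\delta/(3\alpha)$ and $K=\lceil\log_2(n/\eta)\rceil$. Replace each node $u$ by copies $(u,t)$ for $t=0,\dots,K$, with price $c_ug_u(t\ln2)$ and length $2^{-t}$. Rounding the prices up to rationals within a factor of two affects only the constants. Join all copies of adjacent nodes. Add a root adjacent to all copies of the source and, for each node $v$, a terminal adjacent to all copies of $v$. The added nodes have price and length zero.

Solve the following linear program in arc-flow form. Minimize $\sum_ap_ay_a$ over $y\in[0,1]$, $\phi\in[0,1]^N$ and flows, subject to $\sum_vw_v\phi_v\ge s-\delta$. For each $v$, a flow of value $\phi_v$ must go from the root to the terminal of $v$, send at most $y_a$ through each node $a$, and have total length at most $3\eta\phi_v$.

Let $S(x)\ge s$, and apply Theorem~\ref{t:upper} to obtain $(T',z')$. For each $u\in T'$, select the copy with the largest $t\le K$ such that $t\ln2\le H_u(z'_u)$. Its price is at most $c_uz'_u$, and its length is at most $2(1-F_u(z'_u))+\eta/n$. Routing along $T'$ is therefore feasible. We have $\ln(1/\eta)=O(\ln\ln n+\ln(1/\delta))$, and \eqref{e:g} gives $\sigma(m\Lambda)\le m\sigma(\Lambda)$ for $m\ge1$. Hence the optimal value $V$ of the linear program satisfies
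\[
V=O\bigl(\delta^{-1}\sigma(\ln\ln n+\ln(1/\delta))\bigr)\,c(x).
\]

In an optimal solution, retain the nodes $v$ with $\phi_v\ge\delta$. Their total weight is at least $s-2\delta$. Remove cycles from their flows, scale each flow to value one, and replace $y_a$ by $\min\{1,y_a/\delta\}$. The rounding theorem returns paths of length at most $3\alpha\eta=\delta$ whose union has price at most $\alpha V/\delta$.

Give each node of $G$ the level $g_u(t\ln2)$ of its highest copy in this union. Every returned path projects to a walk in $G$ on which the failure probabilities sum to at most $\delta$. Among the nodes used, let $T$ be a shortest-path tree with the failure probabilities as lengths. Each retained node is served along $T$ with probability at least $1-\delta$. Thus $S(T,z)\ge s-3\delta$ and $c(z)\le\alpha V/\delta$.
\end{proof}

\subsubsection{Corollary~\ref{c:por}}
\begin{proof}
The hypothesis gives $\sigma(\Lambda)=O(\Lambda^\alpha)$. The upper bound follows from Theorem~\ref{t:upper}, applied with both tolerances equal to $\delta/2$. The lower bound follows from Theorem~\ref{t:lower}, since $0.9-\delta\ge0.1$. Finally, $g(\ln\ln n)=F^{-1}(1-1/\ln n)$.
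\end{proof}

\subsubsection{Proposition~\ref{p:heavy}}
\begin{proof}
For the lower bound, let $m=\lceil\log_2n\rceil$ and $d=\lfloor(n-2)/m\rfloor$. Take $d$ layers of $m$ nodes with unit cost, and join consecutive layers completely. Join a source to the first layer and a customer node to the last, both with cost zero. Give the layer nodes the median level and the two free nodes sufficiently high levels. This plan costs $dm\,F^{-1}(1/2)$. Some layer fails entirely with probability at most $d\,2^{-m}\le1/m$, so the service level is at least $0.9$ for large $n$.

A path to the customer contains at least $d$ layer nodes. If its reliability is at least $0.1$, their failure probabilities sum to at most $\ln10<3$. At least $d/2$ of them then fail with probability at most $6/d$, and $6/d\le10\ln n/n$ for large $n$. The path therefore costs at least $(d/2)\,F^{-1}(1-10\ln n/n)$, which gives the lower bound.

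For the upper bound, let the density be at most $\bar f$, and let $\cC$ be the random set of nodes served under a plan $x$. Then
\[
\E\sum_{u\in\cC}c_u\le\sum_uc_uF(x_u)\le\bar f\,c(x).
\]
By Markov's inequality, there is an outcome with $\sum_{u\in\cC}c_u\le2\bar f\,c(x)/\delta$ and $w(\cC)\ge S(x)-\delta/2$. Take any spanning tree of this set and give each of its nodes the level $F^{-1}(1-\delta/(2n))$. The whole tree survives with probability at least $1-\delta/2$, so its service level is at least $S(x)-\delta$.
\end{proof}

\end{document}
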